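# A One-Derivative Proof of the Bound for Discrete-Valued Neural Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structured neural networks can be made to communicate through a finite codebook. Liu et al. (2021) support this design with a generalization bound of size $\sqrt{(G\ln L+\ln(2/\delta))/2n}$, for $G$ heads and $L$ codewords. Their proof leaves the probabilistic work to Hoeffding's inequality. Here we prove the theorem from first principles, with the same constants, by differentiating one polynomial once and using $u(1-u)\le 1/4$. No exponential moment, Taylor expansion, optimized parameter or entropy inequality is needed. The argument also gives the companion bound for continuous communication. A second use of the same derivative shows that $G\ln L$ can be replaced by $3$.

## 1 Introduction

A recurring argument for symbolic representations is that a limited vocabulary can be learned from limited data. Discrete-valued neural communication (DVNC) applies this idea to messages between the components of a network (Liu et al., 2021). Its main theorem bounds the gap between the expected and empirical contribution of every possible message, whatever function is applied downstream.

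The published proof reduces this gap to a binomial deviation and then cites Hoeffding (1963). That citation contains the whole difficulty, since the theorem in turn implies the binomial case of Hoeffding's inequality with its sharp exponent (Appendix B). We therefore compare proofs with this step included.

The usual approach fixes the probability of a message and bounds its tail through an auxiliary quantity. We instead fix the threshold, vary the probability, and differentiate the tail itself. This device, familiar from percolation theory, has two benefits here:

- It produces the required exponent directly, so the probabilistic work takes one displayed line.
- It shows that rare messages rarely deviate, which removes the vocabulary size from the bound.

Section 2 states the theorems and explains the argument, and Section 3 relates it to earlier work. The appendices give the strengthened bound and all proofs. The proofs rely on no cited result.

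## 2 Discretized Communication and Theoretical Analysis

**Discretized Communication.** Let $h$ be a random vector in $\mathcal H\subset\mathbb R^m$, and let $h_1,\dots,h_n$ be independent copies of it. DVNC cuts $h$ into $G$ segments and replaces each by the nearest of $L$ fixed codewords. The result $q(h)=q(h,L,G)$ is one of the vectors $Q_1,\dots,Q_{L^G}$.

For $\phi:\mathbb R^m\to\mathbb R$ and a family of sets $S=(S_k)$, write $\phi_k^S(h)=\mathbf 1\{h\in S_k\}\phi(h)$. As in the original setting, the sets $\{Q_k\}$ lie in $\mathcal H$. We take $0<\delta<1$, since the statements are vacuous for $\delta\ge1$.

**Theoretical Analysis.** The following are Theorems 1 and 2 of Liu et al. (2021). In both, $\phi$ may be chosen after seeing the sample.

**Theorem 1** (with discretization). *Put $S_k=\{Q_k\}$. With probability at least $1-\delta$, every $k\in[L^G]$ and every $\phi$ with $|\phi_k^S|\le\alpha$ on $\mathcal H$ satisfy*

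$$
\left|\mathbb E[\phi_k^S(q(h))]-\frac1n\sum_{i=1}^n\phi_k^S(q(h_i))\right|\le\alpha\sqrt{\frac{G\ln L+\ln(2/\delta)}{2n}}. \tag{1}
$$

**Theorem 2** (without discretization). *Suppose $\|h\|_2\le R$ on $\mathcal H$. Let $S_1,\dots,S_K$ be a smallest cover of $\mathcal H$ by closed Euclidean balls of radius $R/(2\sqrt n)$. With probability at least $1-\delta$, every $k\in[K]$ and every $\phi$ for which $|\phi_k^S|\le\alpha$ on $\mathcal H$ and $\phi_k^S$ is $\varsigma_k$-Lipschitz on $S_k$ satisfy*

$$
\left|\mathbb E[\phi_k^S(h)]-\frac1n\sum_{i=1}^n\phi_k^S(h_i)\right|\le\alpha\sqrt{\frac{m\ln(4\sqrt{nm})+\ln(2/\delta)}{2n}}+\frac{\bar\varsigma_kR}{\sqrt n}, \tag{2}
$$

*where $\bar\varsigma_k=\frac{\varsigma_k}{n}\sum_{i=1}^n\mathbf 1\{h_i\in S_k\}$.*

The idea is as follows. Let $T(u)$ be the chance that a message of probability $u$ appears more than $na$ times. For $u<a$, every term of the polynomial $T$ grows at relative rate at least $4n(a-u)$. Between $u=p$ and $u=a$, it therefore grows by a factor of at least $e^{2n(a-p)^2}$. It is still a probability at the end, so $T(p)\le e^{-2n(a-p)^2}$. Summing over messages gives Theorem 1. Appendix C.1 contains the full proof, and Table 1 compares it with other routes.

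| Route | First stage | Further work to reach $e^{-2nt^2}$ |
|---|---|---|
| Hoeffding, as cited by Liu et al. | Markov's inequality and factorization of an exponential moment | Hoeffding's lemma, by a second-order Taylor bound; optimization of a parameter |
| Chvátal; Impagliazzo–Kabanets | Weighted binomial sum; random subset of the trials | Optimization of a parameter; Pinsker's inequality |
| Likelihood ratio or encoding | Change of measure and monotonicity of the ratio | Pinsker's inequality |
| This paper | First derivative of the tail, with $u(1-u)\le1/4$ | None |

*Table 1: Routes to the binomial estimate behind Theorems 1–2.*

## 3 Related Works

**Generalization with Discrete Bottlenecks.** Theorems 1–2, their reduction to frequencies by a union bound, and the conditional-mean step in Appendix C.2 are due to Liu et al. (2021). Liu et al. (2022) extend Theorem 1 to adaptively chosen bottlenecks. It is known that message frequencies admit bounds independent of the vocabulary size. Kontorovich and Painsky (2024) record the baseline $1/\sqrt n+\sqrt{\ln(1/\delta)/2n}$, obtained from McDiarmid's inequality, and they and Cohen et al. (2026) give distribution-dependent refinements. That baseline does not imply (1) for small $\delta$. Theorem 3 below improves (1) for every $\delta$ once $L^G\ge21$.

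**Proofs of Binomial Tail Bounds.** The estimate $e^{-2nt^2}$ goes back to Chernoff (1952), Okamoto (1958) and Hoeffding (1963). Mulzer (2018) surveys five proofs of the Chernoff bound, including the methods of Chvátal and of Impagliazzo and Kabanets. One of the five loses a constant in the exponent. The other four reach $e^{-nD(a\|p)}$, where $D$ is the binary relative entropy, and Pinsker's inequality $D(a\|p)\ge2(a-p)^2$ must then be proved separately.

The closest of these to our proof is the likelihood-ratio or encoding argument (Chen, 2013; Morin et al., 2017). The two are linked by the identity $D(a\|p)=\int_p^a\frac{a-u}{u(1-u)}\,du$. Differentiating the tail does the work of both stages at once, without forming the ratio or the entropy.

**Differential Inequalities.** Differentiating a probability in the Bernoulli parameter is the method of Margulis (1974) and Russo (1981). Grimmett and Piza (1997) bound the logarithmic derivative of the probability of an increasing event from below, using the expected Hamming distance to the event and the FKG inequality; see also Grimmett (2006, Chapter 2). Our inequality (3) follows from theirs, and we do not claim it as new. We use the fact that for a threshold event it holds term by term, with no correlation inequality.

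## 4 Discussion

The DVNC bound follows from the monotonicity of a single function, $e^{2n(a-u)^2}T(u)$. The same function shows that the term $G\ln L$ comes from charging all messages equally in the union bound. Because (1) concerns one message at a time, that term is not an intrinsic cost of a larger vocabulary.

**Limitations.** If Hoeffding's inequality is taken for granted, the original proof is already short, and we save only its decomposition into two terms. Our simplification concerns the complete argument. It relies on the counts being binomial, so it does not directly prove Hoeffding's inequality for general bounded variables. We do not treat the supplementary theorems on learned encoders in the appendix of Liu et al. (2021).

## A Additional theorem

The next result is not needed for Theorems 1–2.

**Theorem 3** (with discretization, for any vocabulary size). *Theorem 1 remains true when $G\ln L$ is replaced by $3$ in (1).*

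For comparison, the example $G=15$, $L=30$ of Liu et al. (2021) has $G\ln L\approx51$.

No constant below $2-\ln2$ can replace $3$. To see this, take $n=1$, $\phi\equiv1$ and $K$ equally likely messages. The observed message always has gap $1-1/K$. Now let $K\to\infty$ and $\delta\to1$.

## B Additional discussion: why the binomial estimate must be counted

Theorem 1 implies the binomial case of Hoeffding's inequality. Fix $t>0$ and apply the theorem to $N$ samples, with $G=1$, $L=2$, $\phi\equiv1$, $\Pr(q(h)=Q_1)=p$ and $\delta=4e^{-2Nt^2}$. This gives

$$\Pr\big(\mathrm{Bin}(N,p)>N(p+t)\big)\le4e^{-2Nt^2},$$

which also holds trivially if $\delta\ge1$.

Now let $N=rn$ and split the trials into $r$ blocks of size $n$. If every block has frequency above $p+t$, so does the whole sample. Hence

$$\Pr\big(\mathrm{Bin}(n,p)>n(p+t)\big)^r\le4e^{-2rnt^2}.$$

Taking $r$-th roots and letting $r\to\infty$ gives the bound $e^{-2nt^2}$.

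## C Proofs

For a measurable set $A\subseteq\mathcal H$, write $P(A)=\Pr(h\in A)$ and $\hat P(A)=\frac1n\sum_{i=1}^n\mathbf 1\{h_i\in A\}$.

### C.1 Proof of Theorem 1

Fix $a\in[0,1]$ and let $T(u)=\sum_{na<j\le n}\binom nj u^j(1-u)^{n-j}$. For $0<u<a$,

$$
T'(u)=\sum_{na<j\le n}\frac{j-nu}{u(1-u)}\binom nj u^j(1-u)^{n-j}\;\ge\;\frac{n(a-u)}{u(1-u)}\,T(u)\;\ge\;4n(a-u)\,T(u). \tag{3}
$$

Thus $g(u)=e^{2n(a-u)^2}T(u)$ is nondecreasing on $[0,a]$, and so it is at most $g(a)=T(a)\le1$ there. For $t\ge0$, taking $u=P(A)$ and $a=u+t$ gives

$$
\Pr\big(\hat P(A)>P(A)+t\big)\le e^{-2nt^2}.
$$

(If $u+t>1$, the event is empty.) Apply this to any $K$ fixed sets $A_k$ and their $K$ complements, with $e^{-2nt^2}=\delta/(2K)$. With probability at least $1-\delta$,

$$
|P(A_k)-\hat P(A_k)|\le\sqrt{\frac{\ln K+\ln(2/\delta)}{2n}}\qquad\text{for all }k\in[K]. \tag{4}
$$

Take $K=L^G$ and $A_k=\{h\in\mathcal H:q(h)=Q_k\}$. For every $\phi$ we have $\phi_k^S(q(h))=\phi(Q_k)\mathbf 1\{h\in A_k\}$. The left side of (1) therefore equals $|\phi(Q_k)|\,|P(A_k)-\hat P(A_k)|$. Since $|\phi(Q_k)|\le\alpha$, (4) gives (1). ∎

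### C.2 Proof of Theorem 2

Cut $[-R,R]^m$ into $\lceil2\sqrt{nm}\rceil^m$ equal cubes. Each has side at most $R/\sqrt{nm}$, so it lies in a ball of radius $R/(2\sqrt n)$. Hence $K\le(4\sqrt{nm})^m$. The sets $A_k=S_k\cap\mathcal H$ are nonempty by minimality of the cover. We work on the event (4) for these sets, noting that (4) did not require disjointness.

Given $k$ and $\phi$, let $\mu=\mathbb E[\phi(h)\mid h\in A_k]$. If $P(A_k)=0$, let $\mu$ instead be any value of $\phi$ on $A_k$. In both cases $|\mu|\le\alpha$ and $\mathbb E[\phi_k^S(h)]=\mu P(A_k)$. Also $|\mu-\phi|\le\varsigma_kR/\sqrt n$ on $A_k$, because $A_k$ has diameter at most $R/\sqrt n$. The left side of (2) is therefore

$$
\left|\mu\big(P(A_k)-\hat P(A_k)\big)+\frac1n\sum_{i:\,h_i\in A_k}\big(\mu-\phi(h_i)\big)\right|
\le\alpha\,|P(A_k)-\hat P(A_k)|+\hat P(A_k)\frac{\varsigma_kR}{\sqrt n}.
$$

Now use (4), $\ln K\le m\ln(4\sqrt{nm})$ and $\bar\varsigma_k=\varsigma_k\hat P(A_k)$. ∎

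### C.3 Proof of Theorem 3

Write $v(u)=u(1-u)$. We claim that if $p=P(A)$ and $t\ge1/\sqrt n$, then

$$
\Pr\big(\hat P(A)>p+t\big)\le v(p)\,e^{3-2nt^2}. \tag{5}
$$

We may assume $p>0$ and $a:=p+t<1$, since otherwise the probability is zero. Define $T$ and $g$ as in Appendix C.1, and put $b=a-1/\sqrt n\ge p$.

For $u\in[p,b]$ we have $T(u)>0$, $\;n(a-u)\ge1\ge v'(u)$ and $1/v(u)\ge4$. The first inequality in (3) then gives

$$
(\ln g)'\ge n(a-u)\Big(\frac1v-4\Big)\ge v'\Big(\frac1v-4\Big)=(\ln v-4v)'.
$$

Integrating from $p$ to $b$ and using $0\le4v\le1$,

$$
\frac{g(p)}{v(p)}\le e^{4v(b)-4v(p)}\,\frac{g(b)}{v(b)}\le e\,\frac{g(b)}{v(b)}=e^3\,\frac{T(b)}{v(b)}.
$$

The variable $\mathrm{Bin}(n,b)/n$ has variance $v(b)/n$, and $(a-b)^2=1/n$. Chebyshev's inequality thus gives $T(b)\le v(b)$. So $g(p)\le e^3v(p)$, which is (5).

Choose $t>0$ with $2nt^2=3+\ln(2/\delta)$, so that $t\ge1/\sqrt n$. Apply (5) to each distinct set $A_k=\{h\in\mathcal H:q(h)=Q_k\}$ and to its complement. The distinct sets $A_k$ are disjoint and $v(1-p)=v(p)\le p$. Summing over them,

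$$
\Pr\Big(\max_k|P(A_k)-\hat P(A_k)|>t\Big)\le2e^{3-2nt^2}\sum P(A_k)=\delta.
$$

The last paragraph of Appendix C.1, with this estimate in place of (4), completes the proof. ∎
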